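\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eqref}[1]{Eq.~(\ref{#1})}

\title{Two Features that Separate\\ Transfer Risk from IRMv1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation can pass a gradient test of invariance even though predictors fitted on it fail to transfer. Xu and Jaakkola made this precise in a Gaussian latent model: some classifier nearly minimizes the IRMv1 objective, has large transfer risk, and agrees with an ERM classifier in distant test environments. We give a short, self-contained proof of their theorem. Our representation has two coordinates. The first is the prediction itself, and the second is the Bayes score of one training environment. The transfer bound then follows from Jensen's inequality with no error term, and the IRMv1 bound follows from one $L^1$ estimate. The argument needs neither conditional Gaussian tail calculations nor the non-linear theorem of Rosenfeld et al. It also removes a separation hypothesis and covers a case in which the original construction fails.
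\end{abstract}

\section{Introduction}
Features that predict well during training can mislead a classifier once the environment changes. Invariant risk minimization (IRM) and its penalized form IRMv1 \citep{arjovsky} try to exclude such features by asking one predictor to be optimal in all training environments. Transfer risk \citep{xu} instead measures the loss of a predictor that is fitted in one environment and used in another.

The main theorem of \citet[Theorem 1, stated formally as Theorem 2]{xu} separates the two criteria. Their proof erases the non-causal feature near the means of all training environments but one. Both the penalty bound and the test guarantee are imported from Theorem D.3 of \citet{rosenfeld}. The risk is bounded by a long calculation with folded Gaussians, conditional tail expectations and the complementary error function. That calculation is needed again for the transfer risk, because the erasure also truncates the per-environment optimal predictors.

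In this paper, we avoid this work by giving the two criteria separate coordinates. Transfer risk depends on the feature extractor alone, so a coordinate can control it without affecting the prediction. We store the whole Bayes score of one environment in such a coordinate. The optimal predictor for that environment must recover this score, and nothing is truncated. The other coordinate is then free to stay close to the invariant score in \emph{every} training environment. The proof has four short steps and uses only elementary inequalities. We know of no earlier proof of the theorem besides the original.

\section{Background and related works}
\paragraph{Failure modes of IRM}
The data model is due to \citet{rosenfeld}. So is the idea of switching from the invariant classifier to an empirical risk minimization (ERM) classifier outside balls around the training means, together with the test bound that we reprove. Other failures of IRM are described by \citet{kamath} and \citet{wald}.

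\paragraph{Gradient penalties}
\citet[Sections 3.1.2--3.1.4]{arjovsky} consider the predictor $(1,0)$. They note that per-environment optimal predictors can use a second coordinate however small its scale, and that rescaling a representation shrinks the penalty. Our construction uses this mechanism, which \citet{khezeli} relate to ill-conditioning. We also use the fact that a small smooth nonnegative loss has a small gradient. This is the self-bounding property \citep{srebro}, applied to IRMv1 by \citet[Theorem 3.1]{yoshida}.

\paragraph{Transfer risk}
The criterion, the theorem, and the use of Jensen's inequality on two negatively aligned environments come from \citet{xu}. Our contribution is the representation that lets this inequality apply directly, and the short analysis of its IRMv1 loss.

\section{Transfer Risk in the Gaussian Model}
There are $E$ training environments $\Omega=\{P_1,\dots,P_E\}$ and a test environment $P_{E+1}$. Under $P_k$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the invariant and non-causal features are independent, with
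\[
z_c\sim\gN(y\mu_c,\sigma_c^2I_{d_c}),\qquad z_e\sim\gN(y\mu_k,I_d).
\]
We write $d$ for $d_e$ and take $\sigma_e=1$, as in the formal theorem of \citet{xu}. The input is $x=f(z_c,z_e)$ for a Borel injection $f$, so functions of $(z_c,z_e)$ may be regarded as functions of $x$. A \emph{score} is a real function $g$ of $x$, and its risk under $P_k$ is
\[
L_k(g)=\E_k[\ell(yg)],\qquad \ell(t)=\ln(1+e^{-t}).
\]
A classifier consists of a feature extractor $\Phi$ and a linear predictor $w$, and has score $w^T\Phi$.

\subsection{Estimation criteria}
Let $w_k$ be a minimizer of $v\mapsto L_k(v^T\Phi)$. The transfer risk and the IRMv1 loss with weight $\lambda\ge0$ are
\begin{align}
\gR(\Phi;\Omega)&=\sum_{k=1}^E\ \sup_{P\in\mathrm{Conv}(\Omega\setminus P_k)}\E_P[\ell(y\,w_k^T\Phi)],\label{eq:transfer}\\
\mathcal I_\lambda(\Phi,w)&=\sum_{k=1}^E\Big(L_k(w^T\Phi)+\lambda\|\nabla_wL_k(w^T\Phi)\|^2\Big),\label{eq:irm}
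\end{align}
where $\mathrm{Conv}$ denotes the set of mixtures.

For $0<p<1$, the function $t\mapsto p\ell(t)+(1-p)\ell(-t)$ has the unique minimizer $\ln\frac p{1-p}$. Hence, among all functions of a given observation, the log-odds of $y$ is the almost surely unique minimizer of the risk. By Bayes' rule, the log-odds under $P_k$ given $z_c$, and given $x$, are respectively
\[
s=\frac{2\mu_c^Tz_c}{\sigma_c^2},\qquad g_k=s+2\mu_k^Tz_e .
\]
Thus $s$ is the optimal invariant score, and $g_k$ is the Bayes score, or population ERM solution, of environment $k$. Put $\kappa=\|\mu_c\|^2/\sigma_c^2$. Under $P_k$,
\begin{equation}\label{eq:laws}
ys\sim\gN(2\kappa,4\kappa),\qquad
yg_j\sim\gN\big(2\kappa+2\mu_j^T\mu_k,\ 4\kappa+4\|\mu_j\|^2\big).
\end{equation}
In particular, the invariant risk $\rho=L_k(s)\le\ell(0)=\ln2$ does not depend on $k$.

\subsection{Comparison with IRMv1}
\begin{theorem}[Informal; \citealp{xu}]\label{thm:informal}
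Suppose that the means have norm of order $\sqrt d$ and that two training environments are sufficiently negatively aligned. For large $d$, a single classifier nearly minimizes the IRMv1 loss, has transfer risk at least $\ln2$, and coincides with the ERM classifier on most of every distant test environment.
\end{theorem}
Appendix~\ref{app:main} contains the formal statement and its proof. For comparison, the invariant extractor $z_c$ has transfer risk $E\rho$, which tends to zero when $E$ and $\sigma_c$ are fixed.

\paragraph{Remark}
In the proof of \citet{xu}, the ERM classifier is $g_i$, the solution for one distinguished environment $i$. We prove that version. Appendix~\ref{app:pooled} treats ERM on the pooled data, for which there is an even shorter argument.

\section{Method}
Let $i,j$ be the two negatively aligned environments. Let $\gB$ be the union of the closed balls of radius $r=\sqrt{2d}$ centered at $\pm\mu_1,\dots,\pm\mu_E$. For any $0<\eps\le1$, define
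\begin{equation}\label{eq:classifier}
F=\begin{cases}s,&z_e\in\gB,\\ g_i,&z_e\notin\gB,\end{cases}
\qquad\quad
\Phi=\begin{pmatrix}F\\ \eps g_j\end{pmatrix},
\qquad\quad
w=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
The classifier has score $F$. Training points rarely leave $\gB$, so $F$ is close to $s$ in $L^1$. Distant test points rarely enter $\gB$, so they receive the ERM score $g_i$. A predictor refitted in environment $j$ switches to the second coordinate, and then fails in environment $i$.

The choice $\eps=1$ already proves Theorem~\ref{thm:informal} for every fixed $\sigma_c$. We carry $\eps$ along because a smaller value gives bounds that are uniform in $\sigma_c$.

\section{Conclusion}
Keeping the prediction and the transferred score in separate coordinates reduces the separation of transfer risk from IRMv1 to elementary estimates. Like the original, the result is an existence statement about population risks. It shows that transfer risk rejects a representation that IRMv1 accepts. It does not show that minimizers of transfer risk generalize.

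\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:informal}}\label{app:main}

\begin{theorem}[Formal statement]\label{thm:formal}
Let $d\ge2$. Assume that $\|\mu_c\|\ge\sqrt d$, that $\|\mu_k\|\le8\sqrt d$ for all $k\le E$, and that $\mu_i^T\mu_j\le-\|\mu_c\|^2/\sigma_c^2$ for some $i,j\le E$. Put $\eta=160\,d\,e^{-d/7}$. Then the classifier in \Eqref{eq:classifier} has the following properties.
\begin{enumerate}
\item[(a)] For every $k\le E$,
\[
L_k(w^T\Phi)\le\rho+\eta,\qquad
\|\nabla_wL_k(w^T\Phi)\|^2\le4\eta^2+(257\eps d)^2(\rho+\eta),
\]
and the invariant risk satisfies $\rho\le e^{-d/(2\sigma_c^2)}$.
\item[(b)] $\gR(\Phi;\Omega)\ge\ln2$, for every choice of the minimizers $w_k$.
\item[(c)] Let $\delta>0$, and suppose that $\|\mu_{E+1}-y\mu_k\|\ge(\sqrt2+\delta)\sqrt d$ for all $k\le E$ and $y\in\{\pm1\}$.\footnote{The norm in this condition is printed as $\|\mu_{E+1}-\mu_i\|$ in \citet{xu}, without the sign and the environment over which they quantify. We restore both, as in the theorem of \citet{rosenfeld} that they apply.} Then
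\[
P_{E+1}\big(w^T\Phi=g_i\big)\ \ge\ 1-\frac{2E}{\delta\sqrt{2\pi d}}\,e^{-\delta^2d/2}\ \ge\ 1-\frac{2E}{\sqrt\pi\,\delta}\,e^{-\delta^2}.
\]
\end{enumerate}
\end{theorem}

Part (a) gives near-optimality in two senses. First, fix $\sigma_c$, $E$ and $\lambda$, and take $\eps=1$. Then $\mathcal I_\lambda(\Phi,w)$ is exponentially small in $d$. Since $\mathcal I_\lambda\ge0$, it is exponentially close to the global infimum. Second, take $\eps=e^{-d/7}$. Uniformly in $\sigma_c$, each risk exceeds the invariant risk by at most $O(de^{-d/7})$, and each penalty is $O(d^2e^{-2d/7})$. This is the comparison made in the original proof, where the exponential factors are $e^{-d/8}$ and $e^{-d/4}$. The original hypotheses $\|\mu_c\|\le8\sqrt d$ and $\|\mu_i-\mu_k\|\ge2\sqrt{2d}$ for $k\ne i$ are not needed.

\begin{proof}
\emph{Step 1: $F$ is close to $s$.}
Under $P_k$, $k\le E$, write $z_e=y\mu_k+\xi$ with $\xi\sim\gN(0,I_d)$. If $z_e\notin\gB$, then $\|\xi\|>r$, so $\|z_e\|\le8\sqrt d+\|\xi\|\le7\|\xi\|$. Since $te^{-t^2/4}$ decreases for $t\ge\sqrt2$, at such points
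\[
|F-s|\le16\sqrt d\,\|z_e\|\le112\sqrt d\,\|\xi\|\le112\sqrt d\;r\,e^{(\|\xi\|^2-r^2)/4}.
\]
Elsewhere $F=s$. As $\E\, e^{\|\xi\|^2/4}=2^{d/2}$, we obtain
\begin{equation}\label{eq:l1}
\E_k|F-s|\le112\sqrt2\,d\,(2/e)^{d/2}\le\eta .
\end{equation}

\emph{Step 2: the IRMv1 loss.}
The loss $\ell$ is $1$-Lipschitz, so \Eqref{eq:l1} gives $L_k(F)\le\rho+\eta$. From $\ln(1+u)\le\sqrt u$ and \Eqref{eq:laws}, we get $\rho\le\E_k e^{-ys/2}=e^{-\kappa/2}\le e^{-d/(2\sigma_c^2)}$.

Let $\psi(t)=t\ell'(t)$. By dominated convergence,
\[
\nabla_wL_k(w^T\Phi)=\big(\E_k[\psi(yF)],\ \ \eps\,\E_k[\ell'(yF)\,yg_j]\big)^T .
\]
The function $\psi$ is $2$-Lipschitz, because $|\ell'|\le1$ and $0\le\ell''(t)\le e^{-|t|}$. Also $\E_k[\psi(ys)]=0$, because $a\mapsto L_k(as)$ is minimized at $a=1$. By \Eqref{eq:l1}, the first coordinate is therefore at most $2\eta$ in absolute value.

For the second coordinate, note that $(\ell')^2\le|\ell'|=1-e^{-\ell}\le\ell$. The Cauchy--Schwarz inequality gives
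\begin{equation}\label{eq:self}
\big(\E_k[\ell'(yF)\,yg_j]\big)^2\le L_k(F)\;\E_k[g_j^2].
\end{equation}
Since $\kappa\le-\mu_i^T\mu_j\le64d$, \Eqref{eq:laws} gives $\E_k[g_j^2]\le(256d)^2+512d\le(257d)^2$. This proves (a).

\medskip
\emph{Step 3: the transfer risk.}
The predictor $(0,1/\eps)^T$ produces $g_j$, the unique minimizer of $L_j$ among all scores. Hence $w_j^T\Phi=g_j$ almost surely under $P_j$, and also under $P_i$, since all latent densities are positive. Moreover $P_i\ne P_j$, since $\mu_i^T\mu_j<0$. Keep only the transfer from $j$ to $i$ in \Eqref{eq:transfer}. By Jensen's inequality and \Eqref{eq:laws},
\[
\gR(\Phi;\Omega)\ge\E_i[\ell(yg_j)]\ge\ell(2\kappa+2\mu_i^T\mu_j)\ge\ell(0)=\ln2 .
\]
This proves (b).

\medskip
\emph{Step 4: the test environment.}
Condition on $y$ and write $z_e=y\mu_{E+1}+\xi$. Each center $c=\pm\mu_k$ is at distance at least $r+\delta\sqrt d$ from $y\mu_{E+1}$. Let $u$ be the unit vector pointing from $y\mu_{E+1}$ to $c$. If $\|z_e-c\|\le r$, then
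\[
u^T\xi=\|c-y\mu_{E+1}\|+u^T(z_e-c)\ge\delta\sqrt d .
\]
The variable $u^T\xi$ is standard normal, so it exceeds $a>0$ with probability at most $e^{-a^2/2}/(a\sqrt{2\pi})$. Take $a=\delta\sqrt d$ and sum over the $2E$ centers. Since $F=g_i$ outside $\gB$, this gives the first inequality in (c). The second follows from $d\ge2$.
\end{proof}

The proof of the theorem is now complete. The next two subsections are complements to it.

\subsection{Analysis for pooled ERM}\label{app:pooled}
If ERM means logistic regression on the pooled latent features, the ERM classifier is itself an example, and no balls are needed.

\begin{proposition}\label{prop:pooled}
Under the assumptions of Theorem~\ref{thm:formal}, let $\Phi_0=(z_c/\sigma_c,z_e)$, and let $v$ satisfy $\sum_{k\le E}L_k(v^T\Phi_0)\le E\rho$. Then
\[
\mathcal I_\lambda(\Phi_0,v)\le E(1+129\lambda d)\,e^{-d/(2\sigma_c^2)},\qquad \gR(\Phi_0;\Omega)\ge\ln2 .
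\]
\end{proposition}
\begin{proof}
Under $P_k$, the vector $y\Phi_0$ is Gaussian with identity covariance, and its mean has squared norm $\kappa+\|\mu_k\|^2\le128d$. So $\E_k[(u^T\Phi_0)^2]\le129d$ for every unit vector $u$. \Eqref{eq:self}, with $v^T\Phi_0$ and $u^T\Phi_0$ in place of $F$ and $g_j$, gives $\|\nabla_vL_k(v^T\Phi_0)\|^2\le129d\,L_k(v^T\Phi_0)$. Summing over $k$ proves the first bound. The score $g_j$ is linear in $\Phi_0$, so Step 3 proves the second.
\end{proof}

Since $s$ is linear in $\Phi_0$, the pooled ERM predictor satisfies the condition on $v$. This remains true if its invariant coefficients are held at those of $s$, as in \citet{rosenfeld}. In either case the classifier agrees with ERM at every test point.

\paragraph{Remark}
ERM over all scores on the pooled data yields the pooled log-odds $h$. A ratio of sums of positive terms lies between the smallest and largest termwise ratios, so $\min_kg_k\le h\le\max_kg_k$. Hence $|h-s|\le16\sqrt d\,\|z_e\|$. This is the only property of $g_i$ used in Appendix~\ref{app:main}, so Theorem~\ref{thm:formal} also holds with $h$ in place of $g_i$.

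We may instead put $h$ in place of $s$ in \Eqref{eq:classifier}. Step 1 then gives $\E_k|F-h|\le2\eta$, and (b) and (c) are unchanged. Passing to $(t\Phi,w/t)$ preserves the score and the transfer risk, and multiplies the penalty by $t^2$. As $\inf\mathcal I_\lambda\ge\sum_kL_k(h)$, a small $t>0$ brings the IRMv1 loss within $3E\eta$ of its global infimum, however $\sigma_c$ and $\lambda$ depend on $d$.

\subsection{Analysis in the antipodal case}
The extractor of \citet{xu} is $(z_c,\,z_e\mathbf 1\{z_e\notin\gB'\})$, where $\gB'$ is the union of the balls of radius $r$ around $\pm\mu_k$ for $k\ne i$. Their argument needs the ball around $\mu_i$ to avoid $\gB'$. Their hypotheses, however, do not separate $\mu_i$ from $-\mu_k$.

Take $E=2$, $\sigma_c=1$, $\|\mu_c\|=\sqrt d$, $\|\mu_1\|=2\sqrt d$ and $\mu_2=-\mu_1$. All the original hypotheses hold, and $\gB'=\gB$. Since $\gB=-\gB$, the event $z_e\in\gB$ is equally likely under both labels. The log-odds given these features under $P_k$ is therefore $s+2\mu_k^Tz_e\mathbf 1\{z_e\notin\gB\}$. It is linear in the features, so it is the score of $w_k$. By Step 1, its risk in either environment is at most $\rho+\eta$. The transfer risk of this extractor is thus at most $2(\rho+\eta)$, which tends to zero. The original construction does not prove the theorem in this case, while Theorem~\ref{thm:formal} covers it.

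\end{document}
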